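# Centers on the Boundaries: State-Action Aggregation without the Horizon Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Goetschalckx, Ramon, Blockeel and Bruynooghe use expert knowledge to aggregate state-action pairs around $N$ centers with accuracy $\epsilon$, and state an error bound of $2\epsilon/(1-\gamma)$. This paper shows that the factor $1/(1-\gamma)$ need not multiply the size of the aggregates. It only has to multiply the *detour* made by going from one pair to another through a center. Centers placed on the boundaries between aggregates make this detour small or zero. For Lipschitz knowledge on an interval or a tree, $2N$ centers give error $2\epsilon$. Error $O(\epsilon)$ takes $O(N)$ centers on graphs of bounded treewidth, and $\tilde O(N/(1-\gamma))$ centers on graphs that exclude a fixed minor. Lower bounds match these counts up to a logarithm. We also give an online algorithm for stochastic domains that needs no simulator.

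**Keywords:** Reinforcement Learning, State-Action Aggregation

## 1 Introduction

In a large Markov Decision Process one cannot store or learn a separate value for each state-action pair. Aggregation lets similar pairs share a value. Goetschalckx et al. [10] derive the similarity from expert knowledge about how quickly rewards and trajectories can diverge. They choose centers so that every pair is $\epsilon$-close to one of them. Their main result (Corollary 1 and Theorem 3 of [10]) states that the learned values and policy have error at most $2\epsilon H$, where $H=1/(1-\gamma)$ is the horizon.

The factor $H$ is costly. To obtain error $O(\epsilon)$ from such a bound, the space must be covered at scale $\epsilon/H$. Even on a tree, this can take arbitrarily more centers than a cover at scale $\epsilon$. The later bounds reviewed in Section 2.2 also require the finer scale.

The factor arises because a rounding error is charged at every step. We compare two candidate trajectories directly instead. If a center lies *between* them, both successors must be close to the successor observed at that center, so rounding does not push them further apart. For a metric difference function and affine expert bounds, this leads to
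$$2\epsilon+\frac{2Lg}{1-\gamma}\qquad\text{in place of}\qquad \frac{2\epsilon}{1-\gamma},$$
where $g$ is the detour and $L$ converts distances into values. The bound of [10] is recovered as a special case. We then construct small sets of centers with little or no detour. For minor-closed classes of graphs the answer is complete up to a logarithm. In particular, the horizon factor can be removed with $O(N)$ observed transitions exactly when the treewidth is bounded.

Section 2 fixes notation and reviews earlier work. Section 3 contains the error bound, the constructions and the online algorithm. Section 4 gives domains which show that the results are sharp. Section 5 concludes.

## 2 Background and Related Work

### 2.1 Background

Consider an MDP with states $S$, actions $A$ and discount factor $0<\gamma<1$, and write $Z=S\times A$. Executing $x\in Z$ gives a reward in $[0,1]$ with mean $r(x)$, and leads to state $s$ with probability $T(x,s)$. As in [10], each $T(x,\cdot)$ is a discrete distribution, although $S$ may be continuous. For a bounded function $V$ on $S$, put
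$$\mathcal TV(x)=r(x)+\gamma\sum_sT(x,s)V(s).$$
The optimal values satisfy $Q^*=\mathcal TV^*$ and $V^*(s)=\sup_aQ^*(s,a)$. The *loss* of a policy $\pi:S\to A$ is $\sup_s[V^*(s)-V^\pi(s)]$. We assume that greedy actions exist. Otherwise nearly greedy actions give the same bounds up to an arbitrarily small term.

A *metric graph* is a finite simple graph whose edges are intervals of positive length, with the shortest-path distance. Different components are at infinite distance. A space is *geodesic* if any two points at finite distance are joined by a path of that length.

### 2.2 Related Work

For approximate $Q^*$-abstractions with fixed weights, Abel et al. [1] bound the loss by $O(\epsilon H^2)$. Van Roy [20] showed that this order is attained for fixed weights, and that on-policy weights save a factor $H$. Robust backups [17] also save one factor. Dong et al. [8] obtain loss $O(\epsilon H)$ per episode online, which is optimal when only the closeness of $Q^*$-values is known.

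Existing analyses that use a metric retain the factor. This is so for quantized $Q$-learning with Lipschitz transitions [14], and for fixed and adaptive discretization [19], which cover all pairs or the near-optimal ones at scale $\epsilon/H$. Bach [5] has the same factor for max-plus approximation. He reduces it by composing many steps of a known model, whereas we use single observed transitions.

Several of our tools are known.

- Intersecting Lipschitz constraints is set-membership identification [16], and planning against the worst case is used in [9, 17].
- Routing shortest paths through a few boundary points is the portal idea of Arora [4]. It also underlies highway dimension [2].
- Boundary states appear in hierarchical planning [11], where the *agent* crosses the boundaries. Here only shortest paths of the metric cross them. The agent may jump anywhere and need never visit a center.
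- The online algorithm combines quadratic max-plus basis functions [3] with optimistic $Q$-learning [13]. Square-root gains from quadratic penalties are classical for Hamilton–Jacobi equations [7].

To our knowledge, the detour bound and the resulting sample bounds are new.

## 3 Theory and Algorithm

We first describe the expert knowledge and what it implies when one transition per center is stored. We then bound the error in terms of the detour and construct suitable centers. The last subsection removes the need to sample at the centers.

### 3.1 Needed Domain Knowledge

The expert supplies a pseudometric $\theta:Z\times Z\to[0,\infty]$. When we speak of the geometry of $Z$, pairs at distance zero are identified. Infinite distances can be used to keep different actions apart. States are compared by
$$D(s,s')=\sup_a\theta((s,a),(s',a)).$$
The expert also supplies nondecreasing functions $\Delta R,\beta:[0,\infty]\to[0,\infty]$, both infinite at $\infty$, such that
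$$|r(x)-r(y)|\le\Delta R(\theta(x,y)),\tag{1}$$
$$T(x,s)\,T(y,s')>0\ \Longrightarrow\ D(s,s')\le\beta(\theta(x,y)).\tag{2}$$
For a metric difference function, these follow from conditions (1) and (2) of [10]. As there, let $B(u)=\sum_{i\ge0}\gamma^i\Delta R(\beta^i(u))$.

Let $C\subset Z$ be a finite set of centers. For each $c\in C$ we store $r(c)$ and one observed successor $s_c$. In a deterministic domain this takes one sample per center. If $r(c)$ is only estimated, a bound on the estimation error is added to $\Delta R$. Define
$$r^-(x)=\max\Big\{0,\ \max_c\,[r(c)-\Delta R(\theta(x,c))]\Big\},$$
$$r^+(x)=\min\Big\{1,\ \min_c\,[r(c)+\Delta R(\theta(x,c))]\Big\},$$
$$\mathrm{Next}(x)=\{s:\ D(s,s_c)\le\beta(\theta(x,c))\text{ for all }c\in C\}.$$
By (1), $r^-\le r\le r^+$. By (2), $\mathrm{Next}(x)$ contains every possible successor of $x$, so it is nonempty. With $V^\pm(s)=\sup_aQ^\pm(s,a)$, let
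$$Q^-(x)=r^-(x)+\gamma\inf_{s\in \mathrm{Next}(x)}V^-(s),\qquad Q^+(x)=r^+(x)+\gamma\sup_{s\in \mathrm{Next}(x)}V^+(s).\tag{3}$$
Both right-hand sides are monotone $\gamma$-contractions on bounded functions. Hence the stored data determine $Q^\pm$.

**Lemma 1.** *Let $\Phi:[0,\infty]\to[0,\infty]$ be nondecreasing with $\Phi(\infty)=\infty$. Suppose that for all $x,y$ at finite distance some $c\in C$ satisfies*
$$\Delta R(\theta(x,c))+\Delta R(\theta(y,c))+\gamma\,\Phi\big(\beta(\theta(x,c))+\beta(\theta(y,c))\big)\le\Phi(\theta(x,y)).\tag{4}$$
*Then $Q^-\le Q^*\le Q^+\le Q^-+\Phi(0)$, and a greedy policy for $Q^-$ has loss at most $\Phi(0)$.*

*Proof.* We have $Q^-\le\mathcal TV^-$ and $Q^+\ge\mathcal TV^+$. Iterating these inequalities gives $Q^-\le Q^*\le Q^+$. It also gives $V^\pi\ge V^-$ when $\pi$ is greedy for $Q^-$.

Let $Q_k^\pm$ be the iterates of (3) started from zero. We show by induction that
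$$Q_k^+(x)-Q_k^-(y)\le\Phi(\theta(x,y))\quad\text{for all }x,y.$$
This is clear for $k=0$ and for infinite distances. Otherwise take $c$ from (4). The first two terms of (4) bound $r^+(x)-r^-(y)$. For $s\in\mathrm{Next}(x)$ and $s'\in\mathrm{Next}(y)$, the triangle inequality through $s_c$ gives
$$D(s,s')\le\beta(\theta(x,c))+\beta(\theta(y,c)).$$
The induction hypothesis gives $V_k^+(s)-V_k^-(s')\le\Phi(D(s,s'))$. So (4) yields the claim for $k+1$.

Letting $k\to\infty$ with $x=y$ gives $Q^+\le Q^-+\Phi(0)$. Finally, $V^*-V^\pi\le V^+-V^-\le\Phi(0)$. ∎

From now on the expert bounds are affine:
$$\Delta R(u)=\ell u+\sigma_R,\qquad\beta(u)=\lambda u+\sigma,\qquad 1\le\lambda<1/\gamma .$$
The constants $\sigma_R,\sigma\ge0$ allow for noise. Summing the series gives
$$B(u)=Lu+B(0),\qquad L=\frac{\ell}{1-\gamma\lambda},\qquad B(0)=H(\sigma_R+\gamma L\sigma).$$

### 3.2 Constructing the Aggregation

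**Definition 1 (radius and detour).** *A set $C$ has radius $h$ and detour $g$ if, for all $x,y$ at finite distance, some $c\in C$ satisfies*
$$\theta(x,c)+\theta(c,y)\le\max\{\theta(x,y),2h\}+2g .$$

**Theorem 1 (error bound).** *If $C$ has radius $h$ and detour $g$, then both $\|Q^--Q^*\|_\infty$ and the loss of a greedy policy for $Q^-$ are at most*
$$E=2B(h)+\frac{2Lg}{1-\gamma}.$$

*Proof.* Put $k_0=2B(0)+2LgH$ and $\Phi(u)=L\max\{u,2h\}+k_0$, so that $\Phi(0)=E$. Given $x,y$, take $c$ from Definition 1 and let $w=\max\{\theta(x,y),2h\}+2g$. Since $\lambda w+2\sigma\ge2h$, the left side of (4) is at most
$$\ell w+2\sigma_R+\gamma L(\lambda w+2\sigma)+\gamma k_0=Lw+2(1-\gamma)B(0)+\gamma k_0=\Phi(\theta(x,y)).$$
Lemma 1 now applies. ∎

If the expert promises contraction ($\lambda<1$), the same proof works after adding $2\gamma(1-\lambda)LhH$ to $k_0$. The bound becomes $2B(0)+2(\ell h+Lg)H$. In that case $h$ is multiplied by the one-step constant $\ell$ instead of $L$.

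Let $N(h)$ be the least number of closed balls of radius $h$ that cover $Z$. We assume it is finite for every $h>0$. The centers of such a cover form an $\epsilon$-bounded aggregation in the sense of [10], with $\epsilon=B(h)$. By the triangle inequality they have radius $0$ and detour $h$. Theorem 1 therefore recovers the bound $2\epsilon/(1-\gamma)$. Adding well-placed centers improves it.

**Theorem 2 (number of centers).** *Let $h>0$, $\epsilon=B(h)$ and $N=N(h)$. In each case below there is a set of centers whose size and error bound $E$ are at most the stated values.*

| | geometry of $Z$ | centers | error $E$ |
|---|---|---|---|
| (a) | metric forest, e.g. intervals | $2N$ | $2\epsilon$ |
| (b) | metric graph of treewidth at most $k$, $k\ge1$ | $(k+2)N$ | $8(k+1)\epsilon$ |
| (c) | metric graph with no $K_t$ minor, $t\ge4$ | $O_t(NH\log(2NH))$ | $O_t(\epsilon)$ |
| (d) | any geodesic space | $N+4(1+\ln N)\,N(h/H)/H$ | $6\epsilon$ |
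| (e) | copies of the Euclidean cube $[0,1]^d$, $h\le1$ | $O_d(NH^{(d-1)/2})$ | $5\sqrt d\,\epsilon$ |

*Each set has radius $O(h)$ and detour $O(h/H)$, with constants depending only on $k$, $t$ or $d$.*

*Proof.* Let $C_0$ be the centers of a smallest cover of radius $h$. We include $C_0$ in every construction. For any $x,y$, a center $c\in C_0$ near $x$ gives
$$\theta(x,c)+\theta(c,y)\le\theta(x,y)+2h.\tag{5}$$

**(a)** Assign each point to its nearest center in $C_0$, breaking ties by a fixed order. The path from a point to its center stays in the same cell, so the cells are subtrees. Root each component. For each cell, add the point of its closure that is nearest to the root.

If $x,y$ share a cell, its center gives $\theta(x,c)+\theta(c,y)\le2h$. Otherwise the highest point of the path from $x$ to $y$ lies outside at least one of their two cells. The path then contains the point added for that cell. So the radius is $h$ and the detour is $0$.

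**Preparation for (b) and (c).** Fix an integer $j\ge1$ and put $\rho=(2j+1)h$. Subdivide the graph so that the points of $C_0$ are vertices and all edges are shorter than $h/(j+1)$. This preserves the hypotheses of (b) and (c).

A shortest-path forest rooted at $C_0$ partitions the vertices into $N$ trees of depth at most $h$, which we call cells. A shortest path between two vertices is called *long* if its vertices meet exactly $j$ cells.

On any shortest path, the vertices of one cell lie in a subinterval of length at most $2h$. If at most $j$ cells are met, these subintervals leave at most $j+1$ gaps, each inside one edge. The path is then shorter than $\rho$. Consequently long paths are shorter than $\rho$, and every shortest path of length at least $\rho$ contains a long path.

**(b)** Take $j=4k+2$ and a tree decomposition of width at most $k$. Consider $m$ disjoint long paths, and form the bipartite intersection graph of these paths and the cells. In every bag, replace each vertex by its cell and by the path containing it, if there is one. This gives a tree decomposition of the intersection graph of width at most $2k+1$. Such a graph has at most $2k+1$ edges per vertex. So $jm\le(2k+1)(m+N)$, which means $m\le N$.

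The bags meeting a given long path form a subtree of the decomposition tree. Disjoint subtrees come from disjoint paths, so at most $N$ of these subtrees are pairwise disjoint. For subtrees of a tree, the packing number equals the hitting number. (Repeatedly choose the deepest top node of a remaining subtree, and delete all subtrees containing that node.) Hence at most $N$ bags meet all long paths.

Add the at most $(k+1)N$ vertices of these bags. Pairs at distance at least $\rho=(8k+5)h$ now have a center on a shortest path. For closer pairs, use (5). The radius is $(4k+4)h$ and the detour is $0$. Since $B(\kappa h)\le\kappa B(h)$ for $\kappa\ge1$, the error bound follows.

**(c)** By Mader's theorem [15], there is an integer $a=a(t)$ such that simple graphs with no $K_t$ minor have at most $a$ edges per vertex. Take $j=2a$ and $g=h/H$.

For each cell met by a long path $P$, choose a vertex of $P$ of least depth in that cell. Call the tree path from this vertex to the root a *spoke*. A spoke meets $P$ only in its first vertex. The *comb* of $P$ consists of $P$ and its $j$ spokes. Two long paths *conflict* if one meets the comb of the other.

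*Claim: a family without conflicts has at most $2N$ members.* Its paths are disjoint, so at most $N$ of them contain a root. Discard these, and let $m$ paths remain. In each cell, take the union of their spokes with the first vertices removed. If nonempty, this set is connected, avoids all $m$ paths, and is adjacent to each path with a spoke in that cell. Contracting these sets and the paths gives a minor with at most $m+N$ vertices and at least $jm$ edges. Thus $2am\le a(m+N)$, so $m\le N$. This proves the claim.

We first build an auxiliary set. Take a maximal family of long paths at mutual distance greater than $g$. A spoke has length at most $h$, so it meets at most $H$ members other than its own. The conflict graph therefore has average degree at most $2jH$. By Turán's theorem, a graph with $m$ vertices and average degree $\bar d$ has an independent set of size at least $m/(\bar d+1)$. By the claim, the family has at most $2N(2jH+1)$ members.

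Place points at spacing at most $g$ along each member. This gives a set $C_1$ of size $O_t(NH^2)$. By maximality, every long path passes within $2g$ of $C_1$.

Next, for each two points of $C_1$ at finite distance at least $\rho$, choose a long subpath of a shortest path between them. Call the resulting family $\mathcal F$, so $|\mathcal F|\le|C_1|^2$. In any subfamily of size $m$, the claim and Turán's theorem give at least $m^2/(2N)$ ordered pairs that are equal or in conflict. In at least half of these, the second path meets the comb of the first. So some comb meets at least $m/(4N)$ members.

Choosing combs greedily, we find $O(N\log(2|C_1|))$ combs that together meet all of $\mathcal F$. Add points at spacing at most $g$ on these combs, which is $O_t(H)$ points per comb. Together with $C_0$ they form $C$, of the stated size.

Now let $3\rho+4g\le\theta(x,y)<\infty$. The first and last pieces of length $\rho$ of a shortest path from $x$ to $y$ pass within $2g$ of points $c_1,c_2\in C_1$. These satisfy $\theta(c_1,c_2)\ge\rho$. Hence some $c\in C$ is within $g$ of a shortest path from $c_1$ to $c_2$, and
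$$\theta(x,c)+\theta(c,y)\le\theta(x,c_1)+\theta(c_1,c_2)+\theta(c_2,y)+2g\le\theta(x,y)+10g.$$
For closer pairs, use (5). The radius is $(3j+5)h$ and the detour is $5h/H$, so $E\le(6j+20)\epsilon$.

**(d)** We use the random partition of Calinescu, Karloff and Rabani [6]. Order $C_0$ uniformly at random, and independently draw $R$ uniformly from $[h,2h]$. Assign each point to the first center within distance $R$.

Let $g=h/H$, and let $C_1$ be the centers of a smallest cover of radius $g$. For $z\in C_1$, let $c$ be the first center with $\theta(z,c)\le R+2g$. Add $z$ to $C$ if $\theta(z,c)>R-2g$. If $z$ is not added, the whole ball of radius $2g$ around $z$ is assigned to $c$.

For the $i$-th nearest center to cause the addition of $z$, two things must happen. The number $R$ must fall in an interval of length $4g$, and this center must precede the $i-1$ nearer ones. So $z$ is added with probability at most
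$$\sum_{i=1}^N\frac{4g}{h\,i}\le\frac{4(1+\ln N)}H .$$
Fix an outcome with at most the expected number of additions.

If $x,y$ share a cell, its center gives a sum of distances at most $4h$. Otherwise a shortest path between them has a point where the assignment is not locally constant. Any $z\in C_1$ within $g$ of that point has been added. The radius is $2h$ and the detour is $g$, so $E\le6\epsilon$.

**(e)** Let $b=1/\lceil1/h\rceil$. In each cube, take the lattice of spacing $b/\lceil\sqrt H\rceil$, and add those points that have a coordinate in $b\mathbb Z$. This gives $O_d(h^{-d}H^{(d-1)/2})$ points per cube. By volume, each cube contributes $\Omega_d(h^{-d})$ to $N$.

If $|x-y|<3\sqrt d\,b$, a point of $b\mathbb Z^d$ nearest to $x$ gives a sum of distances at most $4\sqrt d\,b$. Otherwise the middle third of the segment $xy$ contains a point $z$ with a coordinate in $b\mathbb Z$. Some center $c$ has $|c-z|^2\le db^2/(4H)$. By concavity of the square root,
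$$|x-c|\le|x-z|+\Big\langle\frac{z-x}{|z-x|},\,c-z\Big\rangle+\frac{|c-z|^2}{2|x-z|},$$
and likewise for $y$. The two inner products cancel, and $|x-z|,|y-z|\ge\sqrt d\,b$. Thus
$$|x-c|+|c-y|\le|x-y|+\frac{\sqrt d\,b}{4H}.$$
The radius is $2\sqrt d\,h$ and the detour is $\sqrt d\,h/(8H)$, so $E\le5\sqrt d\,\epsilon$. ∎

For comparable error, the bound of [10] requires a cover of radius $O(h/H)$. Part (d) saves a factor of order $H/\log N$ on such a cover in every geodesic space. Parts (a)–(c) do not depend on that cover at all. For example, a star with legs of length $h$ has $N=1$, while $N(h/H)$ is at least the number of legs.

### 3.3 The Portal $Q$-Learning Algorithm

We now consider an agent that has no simulator and follows a single trajectory. Let $A$ be finite and let $\Delta R(u)=\ell u$. We replace (2) by the following condition.

> **(2′)** For $x,y$ at finite distance, $T(x,\cdot)$ and $T(y,\cdot)$ have a coupling under which $D(s,s')\le\theta(x,y)$ almost surely.

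This is weaker than (2) with $\beta(u)=u$, and it allows noise of any size. It holds whenever the next state is $f(x,\omega)$ for a random seed $\omega$ and each $f(\cdot,\omega)$ is nonexpansive. Induction on value iteration shows that $Q^*$ is $L$-Lipschitz with $L=\ell H$.

Let $C$ have radius $h$ and detour $h/H$, and put $\epsilon=Lh$. Every set in Theorem 2 has this form after $h$ is enlarged by a constant factor. We measure distances in units of $h$. Then $Q^*$ is $\epsilon$-Lipschitz and $r$ is $(\epsilon/H)$-Lipschitz.

For real $v$, put
$$F(v)=\epsilon\big(3+\tfrac14\max\{v-2,0\}^2\big).$$
This function is convex and nondecreasing. It satisfies $F(v)\ge\epsilon v$, and its derivative is $(\epsilon/2)$-Lipschitz.

Choose $\lceil10\sqrt H\rceil$ *offsets* in $[-10,10]$ so that every point of this interval is within $H^{-1/2}$ of an offset. The table has one entry $j=(c,\tau)$ for each center $c$ and offset $\tau$. Its size is $J\le11|C|\sqrt H$. An entry is *admissible* for $x$ if $\theta(x,c)\le10$. In that case we define
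$$p_j(x)=\tfrac12F(2\theta(x,c)+\tau),\qquad\bar p_j(x)=\tfrac12F(2\theta(x,c)-\tau).$$
Both lie in $[0,100\epsilon]$. By Definition 1, every pair has an admissible entry. For a table $q$, let
$$V_q(s)=\max\{q(j)-p_j(s,a):\ a\in A,\ j\text{ admissible for }(s,a)\}.$$

For a run of $n$ steps, set
$$M=\lceil210H\rceil,\quad\iota=\ln(4Jn^2),\quad\alpha_k=\frac{M+1}{M+k},\quad b_k=2H\sqrt{M\iota/k}.$$
Start with two tables $q=\tilde q\equiv H$. Write $q_t$ for the table $q$ before step $t$, and $V_t=V_{q_t}$. Step $t$ is as follows.

1. Choose $(a_t,j_t)$ attaining $V_t(s_t)$. Execute $x_t=(s_t,a_t)$ and observe $r_t$ and $s_{t+1}$.
2. Form the target $Y_t=r_t+\gamma V_t(s_{t+1})+p_{j_t}(x_t)$.
3. If this is the $k$-th use of $j_t$, set $\tilde q(j_t)\leftarrow(1-\alpha_k)\tilde q(j_t)+\alpha_kY_t$, and then $q(j_t)\leftarrow\min\{q(j_t),\tilde q(j_t)+b_k\}$.

The centers enter only through distances. The analysis compares $q_t$ with a fixed table.

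**Lemma 2.** *There is a table $q^\circ$ with entries in $[-109\epsilon,H]$ such that $U=V_{q^\circ}$ satisfies $V^*-21\epsilon\le U\le V^*$ and*
$$Q^*(x)-209\epsilon\le q^\circ(j)-p_j(x)\le\mathcal TU(x)\tag{6}$$
*whenever $j$ is admissible for $x$.*

*Proof.* Let $W(x)=\sup_y[Q^*(y)-F(\theta(x,y))]$ and $U_0(s)=\max_aW(s,a)$. Then $Q^*-3\epsilon\le W\le Q^*$. The supremum may be restricted to $\theta(x,y)\le8$, because $\epsilon v-F(v)<-3\epsilon$ for $v>8$.

Choosing an optimal action at $s'$ shows that $V^*(s')-U_0(s)\le F(D(s,s'))$. For finite $v=\theta(x,y)$, condition (2′) therefore gives
$$Q^*(y)-\mathcal TU_0(x)\le\epsilon v/H+\gamma F(v)\le F(v).$$
Hence $W\le\mathcal TU_0$.

If $j$ is admissible for both $x$ and $y$, convexity and the triangle inequality give
$$p_j(x)+\bar p_j(y)\ge F(\theta(x,y)).\tag{7}$$
Conversely, let $\theta(x,y)\le8$. Take $c$ with
$$w:=\theta(x,c)+\theta(y,c)\le\max\{\theta(x,y),2\}+2/H\le10.$$
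Take an offset $\tau=\theta(y,c)-\theta(x,c)+e$ with $|e|\le H^{-1/2}$. The function $F$ is constant up to $2$ and has slope at most $4\epsilon$ up to $10$. So the entry $j=(c,\tau)$ satisfies
$$p_j(x)+\bar p_j(y)=\frac{F(w+e)+F(w-e)}2\le F(w)+\frac{\epsilon}{4H}\le F(\theta(x,y))+\frac{9\epsilon}H.\tag{8}$$

Define $q^\circ(j)=\sup_y[Q^*(y)-\bar p_j(y)]-9\epsilon$, where $y$ ranges over the pairs for which $j$ is admissible. Its entries lie in the stated range. Taking $y=x$ gives the first inequality of (6). By (7) and (8),
$$W(x)-9\epsilon(1+1/H)\le\max_{j\text{ admissible}}[q^\circ(j)-p_j(x)]\le W(x)-9\epsilon .$$
This gives the bounds on $U$. Since $\gamma(1+1/H)\le1$, it also gives $\mathcal TU\ge\mathcal TU_0-9\epsilon\ge W-9\epsilon$. The second inequality of (6) follows. ∎

**Theorem 3 (online loss).** *From any initial state, and whatever the agent does after step $n$,*
$$\frac1n\,\mathbb E\sum_{t=1}^n\Big[V^*(s_t)-\sum_{i\ge0}\gamma^ir_{t+i}\Big]\le22\epsilon+O\Big(\sqrt{H^5J\iota/n}\Big),$$
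*where the implied constant is absolute.*

*Proof.* The left side is at most $H$, so we may assume $\epsilon\le H/22$ and $n\ge J$. Then $|U|\le H$ and $q^\circ\ge-5H$.

Let $\alpha_k^i=\alpha_i\prod_{l=i+1}^k(1-\alpha_l)$. These weights sum to one over $1\le i\le k$. Lemma 4.1 of [13] gives
$$\sum_{i\le k}(\alpha_k^i)^2\le2M/k,\qquad\sum_{k\ge i}\alpha_k^i=1+1/M.\tag{9}$$
Consider the martingale differences
$$\xi_t=r_t+\gamma U(s_{t+1})-\mathcal TU(x_t),\qquad\xi'_t=r_t+\gamma V^*(s_{t+1})-Q^*(x_t).$$
Given the past, each lies in an interval of length $2H$. For a given entry, let $t_1<t_2<\cdots$ be the times at which it is used, and count the terms of uses that never occur as zero. By Azuma's inequality and a union bound, the following hold with probability at least $1-1/n$:

- $|\sum_{i\le k}\alpha_k^i\xi_{t_i}|\le b_k$ for every entry and every $k\le n$;
- $-\sum_t\xi_t$ and $\sum_t\xi'_t$ are both at most $2H\sqrt{n\iota}$.

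We work on this event.

*Optimism.* Put
$$X_t=Y_t-q^\circ(j_t)-\xi_t=\gamma(V_t-U)(s_{t+1})+\big[\mathcal TU(x_t)+p_{j_t}(x_t)-q^\circ(j_t)\big].$$
If $q_t\ge q^\circ$, then $X_t\ge0$ by (6). After $k$ uses of entry $j$,
$$\tilde q(j)-q^\circ(j)=\sum_{i\le k}\alpha_k^i(X_{t_i}+\xi_{t_i}).$$
Induction on $t$ now gives $q_t\ge q^\circ$, $X_t\ge0$ and $U\le V_t\le H$ throughout.

*Summing the updates.* Let $\Delta_t=q_t(j_t)-q^\circ(j_t)\ge0$. At the first use of an entry, $\Delta_t\le6H$. After $k\ge1$ earlier uses, $\Delta_t\le\sum_i\alpha_k^iX_{t_i}+2b_k$. By (9) and the Cauchy–Schwarz inequality,
$$\sum_t\Delta_t\le(1+1/M)\sum_tX_t+\Gamma,\qquad\Gamma=6HJ+8H\sqrt{MJn\iota}.$$
Rearranging gives
$$\sum_t(\Delta_t-X_t)\le\frac1{M+1}\sum_t\Delta_t+\Gamma.\tag{10}$$

*Passing to rewards.* Let $G=\sum_t[V_t(s_t)-Hr_t]$. We have
$$\Delta_t-X_t=V_t(s_t)-r_t-\gamma V_t(s_{t+1})+\xi_t.$$
The entries of $q$ decrease by at most $6HJ$ in total, so $\sum_t(V_t-V_{t+1})(s_{t+1})\le6HJ$. Telescoping gives
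$$\sum_t(\Delta_t-X_t)\ge G/H-6HJ-2H-2H\sqrt{n\iota}.\tag{11}$$
Next, sum the inequality $Q^*(x_t)\ge r_t+\gamma Q^*(x_{t+1})-\xi'_t$ over $t$. This gives $\sum_t[Hr_t-Q^*(x_t)]\le H^2+2H^2\sqrt{n\iota}$. By (6), $\Delta_t\le V_t(s_t)-Q^*(x_t)+209\epsilon$. Therefore
$$\sum_t\Delta_t\le G+209\epsilon n+H^2+2H^2\sqrt{n\iota}.\tag{12}$$
Since $H/(M+1)\le1/210$, inequalities (10)–(12) yield
$$G\le\frac{G+209\epsilon n}{210}+O\big(\sqrt{H^5Jn\iota}\big).$$
Thus $G\le\epsilon n+O(\sqrt{H^5Jn\iota})$. Moreover, $\sum_t[V^*(s_t)-Hr_t]\le G+21\epsilon n$.

Outside our event this last sum is at most $nH$, which adds at most $H$ to its expectation. Finally, $H\sum_{t\le n}r_t$ and $\sum_{t\le n}\sum_{i\ge0}\gamma^ir_{t+i}$ differ by at most $H^2$. ∎

The episodic bound of [8] has the same statistical term, with the number of aggregates in place of $J$. To reach loss $O(\epsilon)$ it needs a cover of radius $O(h/H)$. Here $J=O(N\sqrt H)$ for bounded treewidth, and $J=\tilde O(NH^{3/2})$ for an excluded minor, however large that finer cover is.

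## 4 Example Domains

All domains in this section are deterministic, with $\Delta R(u)=\beta(u)=u$. Thus $\epsilon=hH$.

The first domain shows that ordinary aggregation can incur the horizon factor even on an interval. Let $S=[0,1]$, with one action that moves $s$ to $\min\{1,s+\tau\}$. The reward is the new state. Suppose that each cell of width $2h$ is sampled only at points less than $\tau$ from its right end. The aggregated chain then advances one cell per step. Its value at $0$ is at least $\sum_i\gamma^i\min\{1,2h(i+1)\}$, which is $(2-o(1))\epsilon H$ as $h\to0$. The true value is at most $\tau H^2$, which tends to zero with $\tau$. In the same domain, Theorem 2(a) gives error $2\epsilon$.

The remaining domains give lower bounds for all learners. A learner knows $\theta$ and adaptively queries at most $n$ pairs, observing each reward and successor. It may randomize, and it returns a policy $\pi:S\to A$.

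**Theorem 4 (lower bounds).** *Fix $\kappa\ge1$, let $h=1/\lceil13\kappa\rceil$ and let $H\ge2/h$. For every integer $\nu\ge1$ there are spaces $Z$ of the following types with $N=\Theta(\nu)$, the constants depending only on $\kappa$ and $d$. Any learner that guarantees $\mathbb E[V^*(s)-V^\pi(s)]\le\kappa\epsilon$ for every state and every MDP consistent with the knowledge needs:*

1. *$n+1>\nu H/4$, on a planar metric graph;*
2. *$n+1>2^{-d}\nu H^{(d-1)/p}$, on copies of $[0,1]^d$ with the $\ell_p$ norm, $p\in\{1,2\}$;*
3. *more than any prescribed number of queries, on a general metric graph.*

*Proof.* Put $g=H^{-1/p}$, with $p=1$ in the graph cases. We describe a space $X$ together with a *position* $u:X\to[0,1]$ and $m$ *tracks*. A track is a path of length one along which $u$ rises from $0$ to $1$. Track $i$ has a bump function $\varphi_i\ge0$ that equals $g$ on the track, and the sets $\{\varphi_i>0\}$ are disjoint. The space consists of $\nu$ copies of one of the pieces below, at infinite mutual distance. Each bump vanishes outside its own copy.

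- *Cube.* The points are $(u,w)\in[0,1]\times[0,1]^{d-1}$. There is a track $w=w_i$ for each $w_i\in(2g\mathbb Z)^{d-1}\cap[0,1]^{d-1}$, with $\varphi_i=\max\{0,g-\|w-w_i\|_p\}$. So $m\ge\nu(2g)^{1-d}$.
- *Planar graph.* In the cube with $d=2$ and $p=1$, keep only the tracks and the transverse segments at positions in $h\mathbb Z$. Use the path metric and the same bumps. So $m\ge\nu H/2$.
- *General graph.* Take any number of tracks. At each position in $h\mathbb Z\cap[0,1]$, join all tracks to a new vertex by edges of length $g$, on which $u$ is constant. The bump $\varphi_i$ falls linearly to zero along the edges that leave track $i$, and is zero elsewhere off the track.

These pieces are covered by $O_d(h^{-d})$, $O(h^{-2})$ and $O(h^{-1})$ balls of radius $h$, respectively. Hence $N=\Theta(\nu)$.

Define
$$f_i(z)=\min\{1,\ \|(u(z),\varphi_i(z))\|_p\}.$$
This function is 1-Lipschitz. For cubes this follows from the triangle inequality. For graphs it holds along each edge.

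Let $S=[0,2]$, with one action $a_z$ for each $z\in X$. Fix a shortest path from $\{u=0\}$ to $z$. Its length is at most $2$. Locate the pair $(s,a_z)$ at arc length $s$ along this path, or at $z$ if the path is shorter. Let $\theta$ be the distance between locations. Every point of $X$ is a location, and $D(s,s')\le|s-s'|$.

In MDP $i$, a pair located at $z$ has reward and successor both equal to $f_i(z)$. Conditions (1) and (2) hold. Starting from state $0$, repeat the action of the endpoint of track $i$. After $k$ steps the state is $\min\{1,(k/H)^{1/p}\}$, which is at least $1/2$ for $k\ge\lfloor H\rfloor$. Since $\gamma^{H-1}\ge1/e$, we get $V^*(0)>H/6$.

Run the learner on the MDP in which $u$ replaces $f_i$. Its queries and the pair $(0,\pi(0))$ meet at most $n+1$ of the sets $\{\varphi_i>0\}$. For every other $i$, the run in MDP $i$ with the same random choices is identical. The returned policy then stays at state $0$ and earns nothing.

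Averaging over $i$, some MDP has expected loss greater than $H/12>\kappa\epsilon$ at state $0$ whenever $n+1\le m/2$. The three values of $m$ give the result. ∎

Part 2 with $d=1$ shows that $\Omega(N)$ queries are needed on intervals. With $p=2$ it matches Theorem 2(e). With $p=1$ it matches Theorem 2(d) up to the logarithm.

**Corollary 1.** *Let the components of $Z$ be metric graphs from a minor-closed class that contains an edge. For deterministic domains with $\Delta R(u)=\beta(u)=u$, the worst-case number of queries needed for loss $O(\epsilon)$ is*

- *$\Theta(N)$ if the class has bounded treewidth;*
- *between $\Omega(NH)$ and $O(NH\log(2NH))$ if its treewidth is unbounded but it excludes some graph;*
- *not bounded by any function of $N$ and $H$ if it contains all graphs.*

*Proof.* The upper bounds follow from Theorems 1 and 2, with one query per center. A minor-closed class that excludes some graph also excludes a complete graph, so part (c) applies to it. Robertson and Seymour [18] proved that excluding a planar minor bounds the treewidth. A minor-closed class of unbounded treewidth therefore contains all planar graphs. Theorem 4 gives the lower bounds. ∎

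## 5 Conclusions

Expert knowledge about diverging trajectories contains more than a bound on differences of $Q$-values. Used directly, it confines the horizon factor to the detour through the centers. On intervals and trees, twice as many centers turn $2\epsilon/(1-\gamma)$ into $2\epsilon$. For minor-closed graph classes and Euclidean cubes, we determined the number of queries needed for error $O(\epsilon)$, up to at most a logarithm.

The approach has limits. It needs a metric difference function, and the explicit bounds assume affine expert functions. The counts in Theorem 2 concern samples and stored transitions. Solving (3) is a planning problem whose cost we have not bounded. The online algorithm avoids both planning and the simulator, but stores $O(\sqrt H)$ values per center.

Open questions are whether this extra factor is needed online, and whether the logarithm in Theorem 2(c) can be removed. It would also be useful to extend the detour to the partially ordered difference functions of [10], and to the learning of aggregations over histories [12].

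## References

1. D. Abel, D. Hershkowitz, and M. Littman. Near optimal behavior via approximate state abstraction. In *ICML*, 2016.
2. I. Abraham, A. Fiat, A. Goldberg, and R. Werneck. Highway dimension, shortest paths, and provably efficient algorithms. In *SODA*, 2010.
3. M. Akian, S. Gaubert, and A. Lakhoua. The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis. *SIAM J. Control Optim.*, 47, 2008.
4. S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 45, 1998.
5. F. Bach. Max-plus matching pursuit for deterministic Markov decision processes. arXiv:1906.08524, 2019.
6. G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. In *SODA*, 2001.
7. M. Crandall and P.-L. Lions. Two approximations of solutions of Hamilton–Jacobi equations. *Math. Comp.*, 43, 1984.
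8. S. Dong, B. Van Roy, and Z. Zhou. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.
9. R. Fonteneau, D. Ernst, B. Boigelot, and Q. Louveaux. Min max generalization for deterministic batch mode reinforcement learning: relaxation schemes. *SIAM J. Control Optim.*, 51, 2013.
10. R. Goetschalckx, J. Ramon, H. Blockeel, and M. Bruynooghe. Using expert knowledge to construct state-action aggregations for reinforcement learning. Report CW 445, K.U.Leuven, 2006.
11. M. Hauskrecht, N. Meuleau, L. Kaelbling, T. Dean, and C. Boutilier. Hierarchical solution of Markov decision processes using macro-actions. In *UAI*, 1998.
12. M. Hutter. Extreme state aggregation beyond Markov decision processes. *Theoret. Comput. Sci.*, 650, 2016.
13. C. Jin, Z. Allen-Zhu, S. Bubeck, and M. Jordan. Is Q-learning provably efficient? In *NeurIPS*, 2018.
14. A. Kara, N. Saldi, and S. Yüksel. Q-learning for MDPs with general spaces: convergence and near optimality via quantization under weak continuity. *JMLR*, 24, 2023.
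15. W. Mader. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Math. Ann.*, 174, 1967.
16. M. Milanese and C. Novara. Set membership identification of nonlinear systems. *Automatica*, 40, 2004.
17. M. Petrik and D. Subramanian. RAAM: the benefits of robustness in approximating aggregated MDPs in reinforcement learning. In *NIPS*, 2014.
18. N. Robertson and P. Seymour. Graph minors. V. Excluding a planar graph. *J. Combin. Theory Ser. B*, 41, 1986.
19. S. Sinclair, S. Banerjee, and C. L. Yu. Adaptive discretization in online reinforcement learning. arXiv:2110.15843, 2021.
20. B. Van Roy. Performance loss bounds for approximate value iteration with state aggregation. *Math. Oper. Res.*, 31(2):234–244, 2006.
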